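# Worst-Case Loss of Age-Threshold Policies When Harvested Energy Has Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold policies for an energy harvesting sensor decide when to send a status update from the battery level and the expected age alone. We determine how much they can lose when energy arrivals are not Poisson. The sensor has a battery of $B$ units and no feedback, and each update is delivered instantly with probability $p$. For every arrival sequence, the zero-wait policy is within the factor $\rho=1+Bp/(2-p)$ of a schedule that knows all arrivals in advance. There are stationary arrival processes on which even the best threshold policy exceeds the optimal online age by a factor arbitrarily close to $\rho$. For a unit battery, these can be renewal processes. For Markov renewal arrivals with $K$ states and finite second moments, the worst-case factor is $\min\{K,\rho\}$ up to absolute constants.

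## I. Introduction

The Age of Information (AoI) is the time since the newest update held by a destination was generated [2]. When updates are powered by harvested energy, it can be reduced by holding energy back instead of spending it on arrival [3], [4].

Bacinoglu and Uysal-Biyikoglu [1] formulated this problem for a finite battery and an erasure channel without feedback. Following [3], they used policies that transmit when the expected age reaches a threshold determined by the battery level. For Poisson arrivals and a unit battery, they showed that such a policy improves on zero-wait by at most about 10%, with equality on the lossless channel. Their introduction describes threshold policies as optimal for stationary harvesting processes, while a footnote observes that these policies ignore the history of arrivals.

Later work established the optimality of threshold policies for Poisson arrivals and a lossless channel, first for a unit battery [5] and then for every finite battery [6], [7]. Erasures were treated, again for Poisson arrivals, in [8] (infinite battery) and [9] (unit battery). In [5], policies designed for Poisson arrivals were simulated under Markov arrivals, and their analysis was left open. Time-correlated energy was studied for a different objective in [10], and competitive ratios for age were studied in a different transmission model in [11]. We know of no earlier bound on the loss of the best threshold policy under arrivals with memory.

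In this paper, we keep the model and the policy class of [1] and drop the Poisson assumption. Write
$$\kappa=\frac{p}{2-p},\qquad \rho=1+\kappa B .$$
Let $\Gamma_K(B,p)$ be the worst-case ratio of the age of the best threshold policy to the optimal online age, over Markov renewal arrivals with $K$ states and finite second moments. The thresholds may be tuned to the arrival process. We prove
$$\frac{1+\kappa B}{1+\kappa (B-1)/K}\;\le\;\Gamma_K(B,p)\;\le\;\min\{1+\kappa B,\;10^9K\}.\tag{1}$$

The upper bound $1+\kappa B$ comes from a lower bound on the age of every schedule, valid for each arrival sequence and each horizon (Theorem 1). The left side of (1) comes from an explicit example (Theorem 2). Together they show that the worst-case loss over stationary arrivals is exactly $\rho$, which is $B+1$ on the lossless channel. For a unit battery, the loss is exactly $2/(2-p)$ already over renewal arrivals. The optimality statement in [1] thus fails for general stationary arrivals, although the Poisson results there are unaffected. Finally, the loss grows at most linearly in the number of states, whatever $B$ and $p$ are (Theorem 3). The constant in this last result is very large, and only the order of growth is meaningful.

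## II. System Description

Energy units arrive at times $0<s_1<s_2<\cdots$, with $s_n\to\infty$. Put $s_0=0$. *Gap* $n$ is the interval $(s_n,s_{n+1})$, and its length is $G_n$. The battery level $E(t)\in\{0,\dots,B\}$ starts at zero, and a unit that arrives at a full battery is lost.

Each update costs one unit. It is delivered instantly with probability $p\in(0,1]$ and erased with probability $q=1-p$, independently of everything else. The sensor never observes erasures. Several updates may be sent at one instant, and an arrival at that instant is processed first. An update sent when the battery holds $m$ units is said to *spend level* $m$.

Let $N_H(t)$ and $N_U(t)$ count the arrivals and updates in $(0,t]$. All processes are right-continuous. The age $\Delta(t)$ starts at zero. Its expectation over the erasures is
$$\hat\Delta(t)=\int_0^t q^{\,N_U(t)-N_U(s)}\,ds ,$$
where $0^0=1$. Thus $\hat\Delta$ grows with slope one and is multiplied by $q$ at each update. The average age is
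$$\bar\Delta=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\hat\Delta(t)\,dt .$$

**Definition 1.** A *threshold policy* is given by $\tau_1,\dots,\tau_B\in[0,\infty)$, with $\tau_0=\infty$. It transmits whenever $\hat\Delta\ge\tau_E$, repeatedly if the inequality persists. The thresholds need not be monotone. The *zero-wait policy* has $\tau_1=\dots=\tau_B=0$.

**Definition 2.** A *$K$-state source* is a stationary sequence $(J_n,G_n)_{n\ge0}$ with the following properties:

- $J_n$ is an irreducible Markov chain on at most $K$ states.
- Given $J_0,G_0,\dots,G_{n-1},J_n$, the law of $(G_n,J_{n+1})$ depends only on $J_n$.
- $G_n>0$ and $\mathbb E G_n^2<\infty$.

Its rate is $\mu_H=1/\mathbb EG_0$.

The case $K=1$ is a renewal process. A Poisson process modulated by $K$ phases is also a $K$-state source, with $J_n$ the phase at the $n$th arrival.

An *online policy* may use past arrivals and independent randomization. We also let it see $J_n$ at time $s_n$, but our results hold equally without this information. During a gap, such a policy learns only that the next unit has not yet come. Its behavior in gap $n$ is therefore described by a *schedule*, fixed at $s_n$: the list of at most $B$ positive elapsed times at which it transmits if the gap lasts that long. Given $J_n$, the schedule is independent of $G_n$.

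## III. Minimizing Average Age

**Definition 3.** Let $\bar\Delta_{\rm thr}$ and $\bar\Delta_{\rm on}$ be the infima of $\bar\Delta$ over threshold policies and over online policies. Let $\Gamma_K(B,p)$ be the supremum of $\bar\Delta_{\rm thr}/\bar\Delta_{\rm on}$ over $K$-state sources.

For a bounded interval $I$ and a bounded measurable $u:I\to\mathbb Z$, define
$$Q_I(u)=\frac12\iint_{I\times I}q^{|u(s)-u(t)|}\,ds\,dt .$$
Let $A(I)=\int_I\hat\Delta$ and $A^\circ(I)=Q_I(N_U)$. The second quantity is the area that would result if the age were reset at the left endpoint $s$ of $I$. Hence
$$A^\circ(I)\le \frac{|I|^2}{2},\qquad A^\circ(I)\le A(I)\le A^\circ(I)+\hat\Delta(s)|I| .\tag{2}$$

The first lemma converts averages over time into averages over arrivals.

**Lemma 1.** *Consider a $K$-state source and any policy. Fix $\ell\ge1$ and let $I_i=(s_{i\ell},s_{(i+1)\ell}]$.*

*(a) Suppose that $c_0,c_1,\dots\ge0$ are uniformly integrable and that, for some constant $c$, $A((0,s_{N\ell}])\ge\sum_{i<N}c_i-c$ for all $N$. Then*
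$$\limsup_{N}\frac1N\sum_{i<N}\mathbb Ec_i\le \frac{\ell\bar\Delta}{\mu_H}.$$
*In particular, this holds for $c_i=A^\circ(I_i)$.*

*(b) $\displaystyle \frac{\ell\bar\Delta}{\mu_H}\le\limsup_N\frac1N\sum_{i<N}\mathbb EA(I_i)$.*

*Proof.* (a) Take $T=(1+\epsilon)N\ell/\mu_H$. By the ergodic theorem, $\Pr(s_{N\ell}>T)\to0$. Uniform integrability then gives $\mathbb EA((0,T])\ge\sum_{i<N}\mathbb Ec_i-o(N)$. Let $\epsilon\to0$. The variables $A^\circ(I_i)$ qualify by (2).

(b) Take $N=\lceil(1+\epsilon)\mu_HT/\ell\rceil$. Since $\hat\Delta(t)\le t$,
$$\mathbb EA((0,T])\le\sum_{i<N}\mathbb EA(I_i)+\frac{T^2}{2}\Pr(s_{N\ell}<T).$$
The last probability is exponentially small in $T$. To see this, truncate the gaps at a high level and use the standard exponential bound for sums of bounded variables modulated by a finite irreducible chain. Let $T\to\infty$ and then $\epsilon\to0$. ∎

### A. Arbitrary Arrivals

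A battery can only make energy use lag behind energy arrival by at most $B$ units. The next lemma bounds the benefit of such a lag. Its proof uses the reproducing kernel space [12] of $q^{|i-j|}$.

**Lemma 2.** *Let $b\ge0$ be an integer. If $u-b\le v\le u$ on $I$, then $Q_I(u)\le(1+\kappa b)\,Q_I(v)$.*

*Proof.* On $\ell^2(\mathbb Z)$, define the inner product
$$\langle f,g\rangle=\frac1{1-q^2}\sum_i(f_{i+1}-qf_i)(g_{i+1}-qg_i).$$
For $e^{j}=(q^{|i-j|})_{i\in\mathbb Z}$, the sum telescopes and gives $\langle f,e^j\rangle=f_j$.

Put $d_i=f_{i+1}-f_i$ and $h_i=f_{i+1}+f_i$. Since $\kappa=(1-q)/(1+q)$, expanding the squares gives
$$\|f\|^2=\kappa\sum_if_i^2+\frac q{1-q^2}\sum_id_i^2=\frac14\sum_i\Big(\kappa h_i^2+\frac{d_i^2}{\kappa}\Big).\tag{3}$$
By the second form and the AM–GM inequality,
$$V:=\sum_i(f_{i+1}^2-f_i^2)^+=\frac12\sum_i|h_id_i|\le\|f\|^2 .\tag{4}$$

Now let $f\ge0$ and $\tilde f_i=\max\{f_i,\dots,f_{i+b}\}$. An increase from $\tilde f_i$ to $\tilde f_{i+1}$ is at most $d_{i+b}^+$, and a decrease is at most $d_i^-$. Hence
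$$\sum_i(\tilde f_{i+1}-\tilde f_i)^2\le\sum_id_i^2 .$$
Also, $\tilde f_i^2\le f_i^2+\sum_{k=i}^{i+b-1}(f_{k+1}^2-f_k^2)^+$, so $\sum_i\tilde f_i^2\le\sum_if_i^2+bV$. The first form in (3), together with (4), yields
$$\|\tilde f\|^2\le\|f\|^2+\kappa bV\le(1+\kappa b)\|f\|^2 .$$

Take $f=\int_Ie^{u(t)}dt$ and $g=\int_Ie^{v(t)}dt$. Then $\|f\|^2=2Q_I(u)$ and $\|g\|^2=2Q_I(v)$. Since $v\le u\le v+b$,
$$\|f\|^2=\int_If_{u(t)}\,dt\le\int_I\tilde f_{v(t)}\,dt=\langle\tilde f,g\rangle\le\sqrt{1+\kappa b}\,\|f\|\,\|g\|. \qquad∎$$

**Corollary 1.** *If at most $b$ updates are sent in the interior of $I$, then*
$$A^\circ(I)\ge \frac{|I|^2}{2(1+\kappa b)} .$$
*For $b\ge1$, equality holds when the updates are sent at the elapsed times*
$$\frac{1+(i-1)p}{2+(b-1)p}\,|I|,\qquad i=1,\dots,b.\tag{5}$$

*Proof.* Apply Lemma 2 with $u\equiv b$ and with $v$ counting the updates inside $I$.

For equality, put $\theta=|I|/(2+(b-1)p)$, so that $|I|=(1+q)(1+\kappa b)\theta$. Starting from zero, the expected age rises to $\theta$. It then rises $b-1$ times from $q\theta$ to $\theta$, and finally from $q\theta$ to $(1+q)\theta$. The area is $\frac12\theta^2[(1+q)^2+b(1-q^2)]=|I|^2/(2(1+\kappa b))$. ∎

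**Theorem 1.** *Fix any arrival sequence and any $T>0$. Every feasible update sequence, including one chosen with knowledge of all arrivals, satisfies*
$$\int_0^T\hat\Delta(t)\,dt\;\ge\;\frac1\rho\int_0^T\hat\Delta_{\rm zw}(t)\,dt,$$
*where $\hat\Delta_{\rm zw}$ is the expected age under zero-wait. In particular, $\bar\Delta_{\rm thr}\le\rho\,\bar\Delta_{\rm on}$ for every arrival process.*

*Proof.* Let $I=(0,T]$ and $v=N_H-E$. The function $v$ counts updates and lost units, so its increments dominate those of $N_U$. Moreover, $N_H-B\le v\le N_H$. By Lemma 2,
$$A(I)=Q_I(N_U)\ge Q_I(v)\ge Q_I(N_H)/\rho .$$
Zero-wait has $N_U=N_H$, so its area is $Q_I(N_H)$. ∎

### B. Arrivals That Defeat Every Threshold Policy

The example runs one bursty renewal process at $K$ very different speeds and changes speed rarely. An online policy can use its whole battery at the current speed. A threshold policy has to divide its battery levels among the speeds.

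**Theorem 2.** *For all $K\ge1$, $B\ge1$ and $p\in(0,1]$,*
$$\Gamma_K(B,p)\ge\frac{1+\kappa B}{1+\kappa(B-1)/K}.$$
*The bound is approached by sources whose gaps take finitely many values, and by online policies that observe only the arrivals.*

*Proof.* Let $\alpha>0$ be small. Throughout, $o(1)$ refers to $\alpha\to0$ with $K,B,p$ fixed.

For $j=1,\dots,K$, put $L_j=\alpha^{-4j}$ and $\pi_j=\Lambda/(KL_j^2)$, where $\Lambda$ makes $\pi$ a probability vector. The chain $J_n$ starts from $\pi$. At each step it is redrawn from $\pi$ with probability $\alpha^4$, and otherwise it stays where it is. Thus $\mathbb EL_{J_n}^2=\Lambda$.

Given the chain, the gaps are independent. Gap $n$ is *long*, with $G_n=L_{J_n}$, with probability $\alpha^3$. Otherwise it is *short*, with $G_n=\alpha^2L_{J_n}$. The $2K$ possible lengths are distinct, so $G_n$ reveals $J_n$.

We show that
$$\frac{\bar\Delta_{\rm on}}{\mu_H}\le(1+o(1))\frac{\alpha^3\Lambda}{2\rho},\tag{6}$$
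$$\frac{\bar\Delta_{\rm thr}}{\mu_H}\ge(1-o(1))\frac{\alpha^3\Lambda}{2(1+\kappa(B-1)/K)} .\tag{7}$$

*(i) Proof of (6).* Let $M=\lceil\alpha^{-1/2}\rceil$. The policy sends one update at $s_n$ whenever $n\ge1$ is divisible by $M$. In gap $n\ge1$, it follows schedule (5) with $b=B$ and $|I|=L_{J_{n-1}}$, for as long as the gap and the energy last. For small $\alpha$, the first scheduled time exceeds $\alpha^2L_{J_{n-1}}$.

Call gap $n>B$ *prepared* if the following conditions hold:

- $J_{n-B}=\dots=J_n$.
- Gaps $n-B,\dots,n-1$ are short.
- None of $n-B+1,\dots,n$ is divisible by $M$.

In that case no update is sent in $[s_{n-B+1},s_n]$, so the battery is full at $s_n$. By Corollary 1, a prepared long gap has $A^\circ=L_{J_n}^2/(2\rho)$. Every other gap has $A^\circ\le G_n^2/2$.

Given $J_n$, being prepared is independent of whether gap $n$ is long. Averaged over $n$, the conditional probability of not being prepared is at most $B(\alpha^4+\alpha^3+1/M)=o(1)$. The long-run average of $\mathbb EA^\circ$ per gap is therefore at most
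$$\Lambda\Big[\frac{\alpha^3}{2\rho}+o(\alpha^3)+\frac{\alpha^4}{2}\Big].$$

It remains to bound the last term in (2). The updates at every $M$th arrival give
$$\hat\Delta(s_n)\le\sum_{l=1}^nq^{\lfloor l/M\rfloor}G_{n-l}.$$
For $l\ge1$, conditional independence and the Cauchy–Schwarz inequality give
$$\mathbb E[G_{n-l}G_n]\le(\alpha^3+\alpha^2)^2\,\mathbb E[L_{J_{n-l}}L_{J_n}]\le4\alpha^4\Lambda .$$
Hence $\mathbb E[\hat\Delta(s_n)G_n]\le4\alpha^4\Lambda M/p=o(\alpha^3)\Lambda$. Lemma 1(b) now proves (6).

*(ii) Proof of (7).* Fix any thresholds. Let $b_j$ be the number of levels $m\le B-1$ with $\alpha^2L_j\le\tau_m\le L_j/\alpha$. These ranges are disjoint for different $j$, so $\sum_jb_j\le B-1$. Put
$$a_j=\frac{(1-2\alpha)^2L_j^2}{2(1+\kappa b_j)}\le\frac{L_j^2}{2}.$$

Define $\tilde\Delta(t)=\tau_B/2$ when $E(t)=B$, and $\tilde\Delta(t)=\hat\Delta(t)$ otherwise. On each maximal interval with a full battery, $\hat\Delta$ rises linearly from a nonnegative value to $\tau_B$. Allowing for one unfinished interval, we get
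$$\int_0^t\hat\Delta\ge\int_0^t\tilde\Delta-\frac{\tau_B^2}{2}\qquad\text{for all }t.\tag{8}$$

Consider gap $n$, and write $j=J_n$ and $L=L_j$. Call the gap *stalled* if $E(s_n)=B$ and $\tau_B-\hat\Delta(s_n)>\alpha L$. Call it *exceptional* if a level $m$ with $\tau_m<\alpha^2L$ is spent in it after elapsed time $2\alpha L$.

*Exceptional gaps are rare.* Consider a maximal run of consecutive gaps in state $j$, and a level $m$ with $\tau_m<\alpha^2L$. Every gap of the run lasts at least $\alpha^2L$. If one of them starts with $E\le m$, it can spend level $m$ only within elapsed time $\tau_m$, and it ends with $E<m$. The next gap then also starts with $E\le m$. Any gap that spends level $m$ likewise ends with $E<m$. So level $m$ makes at most one gap of the run exceptional, and the run has at most $B$ exceptional gaps.

The expected number of runs in state $j$ among the first $N$ gaps is at most $1+N\alpha^4\pi_j$. The expected number of exceptional gaps in state $j$ is at most $B$ times this.

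*A stalled gap contributes at least $\alpha^3a_j$ to $\int\tilde\Delta$.* The battery is full during its first $\alpha^2L$ time units, and $\tau_B>\alpha L$. The contribution is thus at least $\alpha^3L^2/2$.

*A long gap that is neither stalled nor exceptional contributes at least $a_j$.* From elapsed time $\alpha L$ onward, the battery is not full and $\tilde\Delta=\hat\Delta$. Every update in the window $(2\alpha L,L)$ spends a level $m\le B-1$ with $\tau_m\ge\alpha^2L$. There are two cases.

- One of these levels has $\tau_m>L/\alpha$. Since $\hat\Delta$ grows with slope one, $\hat\Delta\ge L/\alpha-L$ on $(\alpha L,2\alpha L)$. The contribution is at least $(1-\alpha)L^2\ge a_j$.
- None of them does. Each level is spent at most once in a gap, so the window contains at most $b_j$ updates. Corollary 1 gives a contribution of at least $a_j$.

Set $c_n=\alpha^3a_{J_n}$ for stalled gaps, $c_n=a_{J_n}$ for long gaps that are neither stalled nor exceptional, and $c_n=0$ otherwise. Given $J_n$, being stalled is independent of being long. Therefore
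$$\mathbb Ec_n\ge\sum_ja_j\big[\alpha^3\pi_j-\Pr(J_n=j,\ \text{gap }n\text{ is exceptional})\big].$$
By (8) and Lemma 1(a),
$$\frac{\bar\Delta}{\mu_H}\ge(\alpha^3-B\alpha^4)\sum_j\pi_ja_j=(1-B\alpha)(1-2\alpha)^2\,\frac{\alpha^3\Lambda}{2K}\sum_j\frac1{1+\kappa b_j}.$$
By convexity, the last sum is at least $K/(1+\kappa(B-1)/K)$. The resulting bound does not depend on the thresholds, which proves (7). Divide (7) by (6) and let $\alpha\to0$. ∎

**Corollary 2.** *For every $B$ and $p$,*
$$\Gamma_1(B,p)>1,\qquad \lim_{K\to\infty}\Gamma_K(B,p)=1+\frac{Bp}{2-p}.$$
*For a unit battery, $\Gamma_K(1,p)=2/(2-p)$ for every $K\ge1$.*

This follows by combining Theorems 1 and 2. For $B=p=1$, waiting gains about 10% under Poisson arrivals, and a threshold policy obtains all of that gain [1], [5]. Under the renewal arrivals constructed above, waiting gains almost 50%, and threshold policies obtain almost none of it.

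**Remark 1.** Observing the example from a time-stationary origin changes only the first gap and the initial law of the chain. The gaps are bounded, and the chain forgets its initial state at the first redraw. Hence (6) and (7) also hold for the time-stationary version.

### C. Sources with Few States

The example uses $K$ states to produce a loss of order $K$. We now show that no $K$-state source does substantially worse.

**Theorem 3.** *For all $K\ge1$, $B\ge1$ and $p\in(0,1]$, we have $\Gamma_K(B,p)\le10^9K$. The bound is achieved by policies with $\tau_1\ge\dots\ge\tau_B=0$.*

If $pB<1$, then $\rho<2$ and Theorem 1 suffices. So assume $\beta:=pB\ge1$. Group the gaps into the blocks $I_i$ of Lemma 1, with $\ell=2B$. Write $Z_i=|I_i|$, $Z=Z_0$ and $G=G_0$.

For a finite measure $\nu$ on $(0,\infty)$, define
$$w_\nu(z)=1+\int\min\Big\{\frac zr,\frac rz\Big\}\,\nu(dr),\qquad \Phi_\nu(z)=\frac{z^2}{w_\nu(z)},$$
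with $\Phi_\nu(0)=0$. One may think of $w_\nu(z)$ as the number of successful updates reserved for an energy shortage of length about $z$.

The function $w_\nu(z)/z$ is nonincreasing, and $zw_\nu(z)$ is nondecreasing. Consequently,
$$\lambda\Phi_\nu(z)\le\Phi_\nu(\lambda z)\le\lambda^3\Phi_\nu(z)\qquad(\lambda\ge1).\tag{9}$$
Enlarging $\nu$ decreases $\Phi_\nu$.

The proof has three steps. Lemma 3 extracts a measure from an online policy. Lemma 4 passes from single gaps to blocks. Lemma 5 turns the measure into thresholds.

**Lemma 3.** *For every online policy with finite average age $\bar\Delta$,*
$$\frac{\mathbb EZ^2}{\beta}\le\frac{8\ell\bar\Delta}{\mu_H}.$$
*Moreover, there is a measure $\nu_1$ of mass at most $K\beta$ such that $\mathbb E\Phi_{\nu_1}(G)\le17\bar\Delta/\mu_H$.*

*Proof.* At most $3B$ updates are sent inside a block. Since $\kappa\le p$ and $\beta\ge1$, Corollary 1 gives $A^\circ(I_i)\ge Z_i^2/(8\beta)$. Lemma 1(a) proves the first claim, and also shows that $\bar\Delta>0$.

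Mark each time in the schedule of gap $n$ independently with probability $p$. Let $\xi_n$ be the counting measure of the marked times. These times cut $(0,G_n)$ into pieces. The value of $A^\circ$ on the gap is the expectation, over the marks, of half the sum of the squared lengths of the pieces.

If $h$ marked times lie in $(G_n/2,G_n)$, then $1+h\le2w_{\xi_n}(G_n)$. Half the sum of squares is therefore at least
$$\frac{(G_n/2)^2}{2(1+h)}\ge\frac{\Phi_{\xi_n}(G_n)}{16}.$$

Draw $n$ uniformly from $\{0,\dots,N-1\}$. Let $\nu^k$ be the mean of $\xi_n$ given $J_n=k$. Its mass is at most $\beta$. Put $\nu_1=\sum_k\nu^k$. Given $J_n$, the measure $\xi_n$ is independent of $G_n$. Also, $\nu\mapsto\Phi_\nu(z)$ is convex. Jensen's inequality gives
$$\mathbb E\Phi_{\xi_n}(G_n)\ge\mathbb E\Phi_{\nu^{J_0}}(G)\ge\mathbb E\Phi_{\nu_1}(G).$$
By Lemma 1(a), applied to single gaps, the left side is at most $17\bar\Delta/\mu_H$ for large $N$. ∎

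The next lemma uses the stopping argument of Hoffmann-Jørgensen [13] and Burkholder's good-$\lambda$ method [14].

**Lemma 4.** *There is a measure $\nu_2$ of mass at most $K\beta$ such that every finite measure $\nu\ge\nu_2$ satisfies*
$$\mathbb E\Phi_\nu(Z)\le54\Big(\ell\,\mathbb E\Phi_\nu(G)+\frac{216\,\mathbb EZ^2}{\beta}\Big).$$

*Proof.* For each state $k$, choose $z_k>0$ with
$$\Pr(Z>z_k\mid J_0=k)\le\tfrac1{54}\le\Pr(Z\ge z_k\mid J_0=k).$$
Let $\nu_2$ place mass $\beta$ at each $z_k$. Writing $\Phi=\Phi_\nu$, we then have $\Phi(z_k)\le z_k^2/\beta$. Put
$$z^*=\max_{0\le n\le\ell}z_{J_n},\qquad W=\max\{G_0,\dots,G_{\ell-1},z^*\}.$$

Fix $x>0$, and let $\sigma$ be the first $n$ with $s_n>x$. On the event $\{Z>3x,\ W\le x\}$, we have $\sigma\le\ell$ and $s_\sigma\le2x$. On that event, therefore, $s_{\sigma+\ell}-s_\sigma>x\ge z_{J_\sigma}$. The Markov property at $\sigma$ gives
$$\Pr(Z>3x)\le\Pr(W>x)+\tfrac1{54}\Pr(Z>x).$$
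Integrate against $d\Phi(x)$ and use (9):
$$\tfrac1{27}\mathbb E\Phi(Z)\le\mathbb E\Phi(Z/3)\le\mathbb E\Phi(W)+\tfrac1{54}\mathbb E\Phi(Z).$$
All terms are finite, because $\Phi(z)\le z^2$. Hence
$$\mathbb E\Phi(Z)\le54\,\mathbb E\Phi(W)\le54\big(\ell\,\mathbb E\Phi(G)+\mathbb E(z^*)^2/\beta\big).$$

Finally, stop at the first $n\le\ell$ with $z_{J_n}\ge x$. The Markov property gives $\Pr(s_{2\ell}\ge x)\ge\Pr(z^*\ge x)/54$. Thus $\mathbb E(z^*)^2\le54\,\mathbb Es_{2\ell}^2\le216\,\mathbb EZ^2$. ∎

**Lemma 5.** *If $\nu$ has mass at most $2K\beta$, then some policy with $\tau_1\ge\dots\ge\tau_B=0$ satisfies*
$$\ell\bar\Delta/\mu_H\le9216\,K\,\mathbb E\Phi_\nu(Z).$$

*Proof.* Write $w=w_\nu$ and $\Phi=\Phi_\nu$. For every $r>0$, we have $\sum_{j\in\mathbb Z}\min\{2^j/r,r/2^j\}\le3$. Hence $\sum_j(w(2^j)-1)\le6KpB$. The integers
$$b_j=\Big\lfloor\frac{w(2^j)-1}{7Kp}\Big\rfloor$$
therefore have sum less than $B$.

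For each $j$ with $b_j\ge1$, take $b_j$ copies of the threshold $\theta_j=2^j/(pb_j)$. Add zeros to make $B$ thresholds, and sort them in nonincreasing order. Then $\tau_B=0$, so no energy is lost. Each block contains $2B$ arrivals and hence at least $B$ updates.

Put $x_i=\hat\Delta(s_{i\ell})$. Since $q^B\le e^{-\beta}<1/2$,
$$x_0=0,\qquad x_{i+1}\le x_i/2+Z_i .\tag{10}$$
Let $y_i=x_i+Z_i+Z_{i+1}$. On $I_i\cup I_{i+1}$, the expected age is at most $y_i$, and its downward jumps sum to at most $y_i$. Choose $j$ with $2^{j-1}\le y_i<2^j$.

We claim that, if $b_j\ge1$, then $\hat\Delta\le\theta_j$ throughout $I_{i+1}$. Call an update *high* if it is sent at an expected age of at least $\theta_j$. A high update lowers $\hat\Delta$ by at least $p\theta_j=2^j/b_j$. So the two blocks contain fewer than $b_j$ high updates.

Since $b_j<B$, some update in $I_i$ is not high. It spends a level whose threshold is below $\theta_j$. By monotonicity, all $b_j$ chosen levels with threshold $\theta_j$ are still occupied just after it. Suppose that $\hat\Delta(t)>\theta_j$ for some $t\in I_{i+1}$. Then $\tau_{E(t)}>\theta_j$, so all these levels have been spent in the meantime. That requires $b_j$ high updates, a contradiction. The claim follows.

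Whether or not $b_j=0$, it follows that on $I_{i+1}$,
$$\hat\Delta\le y_i\min\Big\{1,\frac2{pb_j}\Big\}\le\frac{3y_i}{1+pb_j}.$$
Moreover,
$$w(y_i)\le2w(2^j)\le2\big(1+7Kp(b_j+1)\big)\le16K(1+pb_j).$$
Since $Z_{i+1}\le y_i$, we obtain $A(I_{i+1})\le48K\,\Phi(y_i)$.

By (10), $y_i$ is at most a linear combination of block lengths with deterministic nonnegative weights whose sum is at most $4$. By (9), the function $\Psi(z)=\int_0^z\Phi(u)\,du/u$ is convex and satisfies $\Phi/3\le\Psi\le\Phi$. Jensen's inequality, stationarity and (9) give
$$\mathbb E\Phi(y_i)\le3\,\mathbb E\Psi(4Z)\le192\,\mathbb E\Phi(Z).$$
The first block has finite expected area, and Lemma 1(b) completes the proof. ∎

*Proof of Theorem 3.* Take any online policy with finite average age $\bar\Delta$, and let $\nu=\nu_1+\nu_2$. Lemmas 3 and 4 give
$$\mathbb E\Phi_\nu(Z)\le54\,(17+216\cdot8)\,\frac{\ell\bar\Delta}{\mu_H}=94230\,\frac{\ell\bar\Delta}{\mu_H}.$$
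Lemma 5 then provides a threshold policy with average age at most $9216\cdot94230\,K\bar\Delta$. Since $9216\cdot94230<10^9$, the theorem follows by choosing $\bar\Delta$ close enough to $\bar\Delta_{\rm on}$. ∎

Theorems 1–3 prove (1). The left side of (1) is at least $\frac12\min\{K,\rho\}$, as one sees by separating the cases $\kappa B\le K$ and $\kappa B>K$. This gives the following corollary.

**Corollary 3.** *Uniformly in $K$, $B$ and $p$,*
$$\Gamma_K(B,p)=\Theta\big(\min\{K,\;1+pB\}\big).$$

In particular, under renewal arrivals with finite second moment, threshold policies lose at most an absolute constant factor, however large the battery is. The exact value of $\Gamma_K(B,p)$ for fixed $K$ and $B\ge2$ remains open.

## References

[1] B. T. Bacinoglu and E. Uysal-Biyikoglu, "Scheduling status updates to minimize age of information with an energy harvesting sensor," in *Proc. IEEE ISIT*, 2017. arXiv:1701.08354.

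[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] B. T. Bacinoglu, E. T. Ceran, and E. Uysal-Biyikoglu, "Age of information under energy replenishment constraints," in *Proc. ITA*, 2015.

[4] R. D. Yates, "Lazy is timely: Status updates by an energy harvesting source," in *Proc. IEEE ISIT*, 2015.

[5] X. Wu, J. Yang, and J. Wu, "Optimal status update for age of information minimization with an energy harvesting source," *IEEE Trans. Green Commun. Netw.*, vol. 2, no. 1, 2018.

[6] A. Arafa, J. Yang, S. Ulukus, and H. V. Poor, "Age-minimal transmission for energy harvesting sensors with finite batteries: Online policies," *IEEE Trans. Inf. Theory*, vol. 66, no. 1, 2020.

[7] B. T. Bacinoglu, Y. Sun, E. Uysal, and V. Mutlu, "Optimal status updating with a finite-battery energy harvesting source," arXiv:1905.06679, 2019.

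[8] S. Feng and J. Yang, "Age of information minimization for an energy harvesting source with updating erasures: Without and with feedback," arXiv:1808.05141, 2018.

[9] A. Arafa, J. Yang, S. Ulukus, and H. V. Poor, "Timely status updating over erasure channels using an energy harvesting sensor: Single and multiple sources," arXiv:2109.06855, 2021.

[10] N. Michelusi, K. Stamatiou, and M. Zorzi, "Transmission policies for energy harvesting sensors with time-correlated energy supply," *IEEE Trans. Commun.*, vol. 61, no. 7, 2013.

[11] Q. Lin, J. Su, and M. Chen, "Competitive online age-of-information optimization for energy harvesting systems," in *Proc. IEEE INFOCOM*, 2024.

[12] N. Aronszajn, "Theory of reproducing kernels," *Trans. Amer. Math. Soc.*, vol. 68, 1950.

[13] J. Hoffmann-Jørgensen, "Sums of independent Banach space valued random variables," *Studia Math.*, vol. 52, 1974.

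[14] D. L. Burkholder, "Distribution function inequalities for martingales," *Ann. Probab.*, vol. 1, 1973.
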